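# Non-parametric recovery of cross pair correlation functions of light-tailed cluster and determinantal processes under an unknown background intensity

Claude

*Autonomous unpublished manuscript*

## Abstract

When the intensities of a multivariate point pattern share an unspecified background factor, the types of pairs of points reveal only ratios of cross pair correlation functions. Recovering the individual functions has so far required a parametric model, independence between types, or a smooth background. We show that none of these is needed in a non-parametric class of processes whose correlations decay slightly faster than exponentially. Subject to this decay, the class contains determinantal processes with continuous integrable kernels, and Poisson cluster processes with bounded joint intensities and an exponential moment for the cluster size. Unless the types are assigned at random, one realization on $\mathbb R^d$ determines the normalized joint intensities of all orders. The background only needs to satisfy moment and non-degeneracy conditions.

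We also construct an estimator for isotropic processes of finite range whose cross pair correlation functions are not all equal. It is based on a cross-ratio of four conditional type probabilities. At positive lags and for Hölder smoothness $\alpha\ge1/2$, it converges at rate $n^{-\alpha/(2\alpha+1)}$ in a window of volume $n$, uniformly over measurable backgrounds lying between two positive constants. This is the minimax rate for known intensities. In contrast, no estimator is uniformly more accurate than order $1/\log n$ in certain one-parameter families of randomly labelled cluster processes or of log Gaussian Cox processes.

**Keywords:** Cross pair correlation function, determinantal point process, identifiability, minimax rate, multivariate point process, Poisson cluster process.

## 1 Introduction

Maps of crimes, trees or cells usually contain several types of points, and a main reason for collecting them is to learn which types attract or repel each other. The obstacle is the environment. Points also gather where population density, soil or tissue favours them, and such factors can be unobserved and can vary on the same scale as the interactions. Since Bartlett (1964) it has been known that a cluster process can have exactly the same distribution as independent points in a random environment. Interaction and heterogeneity are therefore commonly regarded as inseparable in a single pattern, unless the intensity is smooth or parametric.

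Hessellund et al. (2019) studied multivariate patterns whose intensities share an unspecified factor $\lambda_0$. By conditioning on locations and modelling types, they estimated covariate effects and the ratios $g_{ij}/g_{kl}$ of the cross pair correlation functions (PCFs). Ratios do not say whether any $g_{ij}$ lies above or below one, so they do not distinguish attraction from repulsion. The authors suggested that parametric models may be unavoidable for the individual functions.

In this paper we show that they are avoidable for light-tailed Poisson cluster and determinantal processes, including multivariate Thomas and Matérn cluster processes. The missing information lies in the types of triples, quadruples and larger groups. A point whose presence is already explained by a relative on one side is less likely to be related to a neighbour on the other side, and this shows in the neighbour's type. A common background has no such effect on types. We obtain three results.

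1. In a non-parametric class containing these processes, the conditional type probabilities determine the normalized joint intensities of all orders, unless the types are assigned at random (Theorem 1). Under moment and non-degeneracy conditions on the background and covariates, one realization then determines them too. For ergodic Cox processes in the class, random labelling is a true exception (Theorem 2).
2. Suppose in addition that the PCFs are isotropic, of finite range, not all equal and Hölder of order at least $1/2$, and that $\lambda_0$ lies between two positive constants. Then each $g_{ij}(r)$, $r>0$, can be estimated at the rate that is optimal for known intensities (Theorem 3).
3. No uniform polynomial rate is possible under random labelling or for log Gaussian Cox processes, even in parametric models. With polynomial tails, no fixed order of type probabilities suffices (Theorem 4).

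Conditioning on locations to remove a background goes back to Diggle and Rowlingson (1994). Diggle et al. (2007) and Guan et al. (2008) estimated second-order characteristics using an independent Poisson control process. Henrys and Brown (2009) allowed clustered controls but kept independence, and Xu et al. (2020) used independent replicates. Dependent types were treated with parametric log Gaussian Cox models by Hessellund et al. (2022), and with parametric Markov interactions by Jensen et al. (2025). We know of no earlier non-parametric identification of individual cross PCFs for dependent types under a rough background.

Some of our tools are borrowed. Identity (3.1) is the edge-deletion recursion for monomer–dimer partition functions (Heilmann and Lieb, 1972). Undersmoothing on separate subsamples follows Newey and Robins (2018). The lower bounds combine two-point arguments (Tsybakov, 2009) with Bartlett's observation.

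Section 2 introduces the model. Section 3 derives the cross-ratio formula and the estimator, Section 4 states the theorems, and Section 5 concludes. The theorems are proved in the Appendix.

## 2 Background on multivariate point processes

### 2.1 Joint intensities and the semi-parametric model

Let $X=(X_1,\dots,X_p)$, $p\ge2$, be a multivariate point process on $\mathbb R^d$. A *configuration* $A=\{(u_1,i_1),\dots,(u_m,i_m)\}$ is a finite set of locations with types. The normalized joint intensities $g(A)$ are defined by Campbell's formula
$$
\mathrm E\sum^{\neq}_{u_1\in X_{i_1},\dots,u_m\in X_{i_m}}F(A)=\int F(A)\,g(A)\prod_{k=1}^m\lambda_{i_k}(u_k)\,du_1\cdots du_m ,
$$
with $g(A)=1$ for $|A|\le1$. We assume that $g$ is translation invariant, as in van Lieshout (2011). The cumulant densities $c$ are defined by
$$
g(A)=\sum_{\pi}\prod_{E\in\pi}c(E), \tag{2.1}
$$
where $\pi$ runs over the partitions of $A$. For $A=\{(0,i),(v,j)\}$ we write $g_{ij}(v)$ and $c_{ij}(v)=g_{ij}(v)-1$. Under isotropy these are written as functions of $\|v\|$.

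Following Hessellund et al. (2019), we assume
$$
\lambda_i(u)=\lambda_0(u)\exp\{\gamma_i^{\mathsf T}z(u)\}=\lambda^{\rm pl}(u)\,\mathrm p_i(u;\beta). \tag{2.2}
$$
Here $\lambda_0$ is unknown, $z$ is an observed covariate and $\lambda^{\rm pl}=\sum_i\lambda_i$. The $\mathrm p_i$ are multinomial logistic probabilities with parameters $\beta_i=\gamma_i-\gamma_p$. Let $W_n$ be the centred cube of volume $n$, and let $\hat\beta$ maximize $\sum_i\sum_{u\in X_i\cap W_n}\log\mathrm p_i(u;\beta)$.

Given points at $u_1,\dots,u_m$, the probability of the types $i_1,\dots,i_m$ is proportional to $g(A)\prod_k\mathrm p_{i_k}(u_k;\beta)$. It does not involve $\lambda_0$. Call a function of $A$ *type-free* if it depends only on the locations. For given $\beta$, two functions $g$ and $g'$ yield the same conditional type probabilities exactly when
$$
g'(A)=\varphi(A)\,g(A)\quad\text{a.e., with }\varphi>0\text{ type-free}. \tag{2.3}
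$$
We call the process *randomly labelled* if $g$ itself is type-free almost everywhere, at every order.

### 2.2 Two families of processes

In both families, $X$ is obtained from a stationary process by independent thinning or, in the Cox case, by multiplying the random intensities by deterministic functions. Neither operation changes $g$.

**Family P.** The stationary process is $\bigcup_{y\in\Phi}(y+Z_y)$. Here $\Phi$ is a Poisson process of intensity $\nu$, and the $Z_y$ are independent copies of a finite random configuration $Z$. We require that $g$ is bounded at each order and that $\mathrm Ee^{\theta|Z|}<\infty$ for some $\theta>0$. The law of $Z$ is otherwise arbitrary. Let $\rho_i>0$ be the stationary intensities. Then $c\ge0$, and for translation invariant $F\ge0$,
$$
\sum_{i_1,\dots,i_m}\int F(A)c(A)\prod_k\rho_{i_k}\,du_2\cdots du_m=\nu\,\mathrm E\sum^{\ne}_{x_1,\dots,x_m\in Z}F(\{x_1,\dots,x_m\}) \tag{2.4}
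$$
(Daley and Vere-Jones, 2003, Section 6.3).

**Family D.** The stationary process is determinantal, or it is a permanental Cox process driven by sums of squares of independent copies of a centred multivariate Gaussian field. Thus
$$
g(A)=\sum_{\pi}\vartheta^{\,m-\#\pi}\prod_{k=1}^m\Gamma_{i_ki_{\pi(k)}}(u_{\pi(k)}-u_k). \tag{2.5}
$$
The sum is over permutations, and $\#\pi$ is the number of cycles. The constant $\vartheta$ is $-1$ in the determinantal case and positive in the permanental case. The kernel $\Gamma$ is Hermitian, positive semi-definite, continuous and integrable, with $\Gamma_{ii}(0)=1$. In particular, $c_{ij}=\vartheta|\Gamma_{ij}|^2$.

## 3 Recovering individual cross PCFs

In this section the PCFs are isotropic, with finite range $R=\sup\{r:c_{ij}(r)\ne0\text{ for some }i,j\}$.

### 3.1 A cross-ratio formula

Consider a chain of points $x_0,x_1,x_2,x_3$ of types $k,a,b,j$, with consecutive distances $s,\ell,r$. Suppose that all non-consecutive distances exceed $R$. Let $G_{m,k}$ be the value of $g$ at the first $m$ points.

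In Family P, (2.4) shows that clusters have diameter at most $R$. In Family D, the matrix in (2.5) is tridiagonal. In both cases only singletons and consecutive pairs contribute to (2.1). Hence, for almost every such chain,
$$
G_{1,k}=1,\quad G_{2,k}=g_{ka}(s),\quad G_{3,k}=g_{ka}(s)+c_{ab}(\ell),\quad G_{4,k}=g_{ka}(s)g_{bj}(r)+c_{ab}(\ell). \tag{3.1}
$$

Let $P_m$ be the probability that $x_0$ has type $k$ rather than $l$, given the first $m$ locations and the types of those other than $x_0$. Thus $P_m=\mathrm p_kG_{m,k}/Z_m$, where $Z_m=\mathrm p_kG_{m,k}+\mathrm p_lG_{m,l}$ and $\mathrm p_k,\mathrm p_l$ are evaluated at $x_0$.

**Proposition 1.** *Suppose that (3.1) holds, that the $Z_m$ are positive, that $g_{ka}(s)\neq g_{la}(s)$ and that $c_{ab}(\ell)\ne0$. Then*
$$
g_{bj}(r)=\frac{(P_4-P_1)(P_3-P_2)}{(P_3-P_1)(P_4-P_2)} . \tag{3.2}
$$

*Proof.* We have
$$
P_m-P_{m'}=\mathrm p_k\mathrm p_l\,(G_{m,k}G_{m',l}-G_{m,l}G_{m',k})/(Z_mZ_{m'}).
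$$
Put $\Delta=g_{ka}(s)-g_{la}(s)$. For $(m,m')=(4,1),(3,1),(3,2),(4,2)$, the bracket equals $g_{bj}(r)\Delta$, $\Delta$, $-c_{ab}(\ell)\Delta$ and $-c_{ab}(\ell)\Delta$, respectively. All other factors cancel in (3.2). □

### 3.2 Estimation

We use a version of (3.2) with denominators cleared, so that it can be summed over chains. For $x,y\in\mathbb R^p$ put $x\wedge y=xy^{\mathsf T}-yx^{\mathsf T}$, and use the Frobenius inner product. Let $G_m=(G_{m,k})_k$ and $\mathbf g_a=(g_{ka})_k$, and let $\mathbf 1$ be the vector of ones. With $j=b$, (3.1) gives
$$
\begin{aligned}
\langle G_4\wedge\mathbf 1,\,G_2\wedge G_3\rangle&=g_{bb}(r)\,c_{ab}(\ell)\,\|\mathbf g_a(s)\wedge\mathbf 1\|^2,\\
\langle G_3\wedge\mathbf 1,\,G_2\wedge G_4\rangle&=c_{ab}(\ell)\,\|\mathbf g_a(s)\wedge\mathbf 1\|^2 .
\end{aligned} \tag{3.3}
$$

**Counting chains.** Fix an upper bound $\bar R\ge R$ and a small $\delta\in(0,\bar R/2)$. Cut $W_n$ into three equal slabs, and erode each by $4\bar R$ to obtain $V_2,V_3,V_4$.

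A *design* is a triple $\tau=(t,a,b)$, where $a,b$ are types, $t\in\{2\delta,3\delta,\dots\}$ and $t\le\bar R$. Split $(2\delta,\bar R]$ into $\lceil\sqrt n\rceil$ equal intervals $I$, and $(t,t+\delta]$ into $\lceil\sqrt n\rceil$ equal intervals $J$. For bounded $f$ vanishing outside $(2\delta,\bar R+\delta]$, define vectors $S_2,S_3,S_4\in\mathbb R^p$, depending on $(I,J)$, by
$$
S_{2,k}=\sum\frac{1[x_1\in V_2,\,s\in I]}{n|I|\,\mathrm p_k(x_0;\hat\beta)},\qquad
S_{3,k}=\sum\frac{1[x_1\in V_3,\,s\in I,\,\ell\in J]}{n|I||J|\,\mathrm p_k(x_0;\hat\beta)},
$$
$$
S_{4,k}=\sum\frac{1[x_1\in V_4,\,s\in I,\,\ell\in J]\,f(\|x_3-x_2\|)}{n|I||J|\,\mathrm p_k(x_0;\hat\beta)} .
$$
The sums run over chains of two, three and four distinct points, with $x_0\in X_k$, $x_1\in X_a$ and $x_2,x_3\in X_b$. In $S_3$ and $S_4$ we keep only *straight* chains, in which every step makes an angle of at most $\pi/3$ with $x_2-x_1$. Put
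$$
\hat N_\tau(f)=\sum_{I,J}|I||J|\langle S_4\wedge\mathbf 1,S_2\wedge S_3\rangle,\qquad
\hat D_\tau(f)=\sum_{I,J}|I||J|\langle S_3\wedge\mathbf 1,S_2\wedge S_4\rangle .
$$
We also use the pair statistic of Hessellund et al. (2019),
$$
\hat F_{ij}(f)=\frac1n\sum^{\ne}_{u\in X_i\cap V_2,\ v\in X_j}\frac{f(\|u-v\|)}{\mathrm p_i(u;\hat\beta)\,\mathrm p_j(v;\hat\beta)} .
$$

**Choosing the design.** The middle link should be slightly shorter than the unknown $R$. Let $\hat t$ be the largest $t$ for which
$$
\max_{a,b}|\hat D_{(t,a,b)}(1_{(2\delta,3\delta]})|\ge1/\log n.
$$
Let $(\hat a,\hat b)$ attain this maximum at $\hat t$, and put $\hat\tau=(\hat t,\hat a,\hat b)$.

**Smoothing.** Let $\alpha$ be the smoothness of the PCFs near the target lag $r$, and let $q$ be the largest integer less than $\alpha$. Put $h=n^{-1/(2\alpha+1)}$ and $\psi_k(x)=h^{-1}\{(x-r)/h\}^k1[|x-r|\le h]$. For linear functionals $N,D$, let $\mathrm{LP}(N,D)$ be the component $\theta_0$ of the solution of
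$$
\sum_{l=0}^qD(\psi_{k+l})\theta_l=N(\psi_k),\qquad k=0,\dots,q. \tag{3.4}
$$
Our estimator is
$$
\hat g_{ij}(r)=\mathrm{LP}(\hat N_{\hat\tau},\hat D_{\hat\tau})\;\mathrm{LP}(\hat F_{ij},\hat F_{\hat b\hat b}).
$$
The first factor estimates $g_{\hat b\hat b}(r)$, and the second estimates the ratio $g_{ij}(r)/g_{\hat b\hat b}(r)$.

We also estimate the cross $K$-function increment $K_{ij}(r_1,r_2)=\int_{r_1<\|v\|\le r_2}g_{ij}(v)\,dv$. Split $(r_1,r_2]$ into $\lceil\sqrt n\rceil$ equal intervals $H$, and let $\mathrm{vol}_H$ be the volume of $\{v:\|v\|\in H\}$. Let $\Psi(y)$ be $y_1y_3/(y_2y_4)$ truncated to $[-\bar g,\bar g]$, for a constant $\bar g\ge1+\sup g_{ij}$. Put
$$
\hat K_{ij}(r_1,r_2)=\sum_H\mathrm{vol}_H\,\Psi(\hat y_H),\qquad \hat y_H=(\hat N_{\hat\tau},\hat D_{\hat\tau},\hat F_{ij},\hat F_{\hat b\hat b})(1_H/|H|).
$$
Any quantity left undefined by these rules is set to zero.

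## 4 Identification and asymptotic properties

### 4.1 Identification

Identification requires neither isotropy nor finite range. We only need (3.1) to hold approximately across long links. Write $v^{(1)}$ for the first coordinate of $v$, and put
$$
T(t)=\sum_{i,j}\int_{v^{(1)}>t}|c_{ij}(v)|\,dv,\qquad \omega_C(x)=\sqrt x\,\log^C(3+1/x),\quad\omega_C(0)=0 .
$$

Let $\mathcal A^-_{m,\delta}$ consist of the configurations of at most $m$ points that have one point, the *root*, at the origin and the others in $\{u:u^{(1)}<-\delta,\ \|u\|\le1/\delta\}$. Let $\mathcal A^+_{m,\delta}$ be its mirror image. We integrate over these sets using Lebesgue measure for the non-root locations, and counting measure for the types and the number of points.

Write $A^\circ$ for $A$ without its root. For $A\in\mathcal A^-_{m,\delta}$ and $B\in\mathcal A^+_{m,\delta}$ with root types $a$ and $b$, define the remainder $\varepsilon$ by
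$$
g(A\cup(B+v))=g(A)g(B)+c_{ab}(v)\,g(A^\circ)g(B^\circ)+\varepsilon(A,B,v). \tag{4.1}
$$
Let $\mathcal G$ be the class of functions $g$ that satisfy the following conditions.

- **L1** At each order, $g$ is bounded and a.e. positive, and $c$ is integrable when one location is held fixed.
- **L2** For every $K>0$, $T(t)=O(e^{-Kt\log t})$ as $t\to\infty$.
- **L3** For every $m\ge1$ and $\delta\in(0,1)$ there is a $C$ such that, for all $t\ge0$,
$$
\int_{v^{(1)}>t}\int_{\mathcal A^-_{m,\delta}}\int_{\mathcal A^+_{m,\delta}}|\varepsilon|\,dB\,dA\,dv\le C\sqrt{T(t+\delta)}\;\omega_C(T(t)).
$$

L2 holds for compactly supported or Gaussian correlations, and more generally for tails $\exp(-t^{1+\epsilon})$. L3 says that two distant groups are correlated mainly through their two facing points.

**Proposition 2.** *Families P and D satisfy L1 and L3. Their members therefore belong to $\mathcal G$ whenever L2 holds.*

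**Theorem 1.** *Let $g,g'\in\mathcal G$ satisfy (2.3), and suppose that $g$ is not randomly labelled. Then $g'=g$ a.e. at every order.*

*More precisely, let $m_0$ be the first order at which $g$ is not type-free. Then (2.3) up to order $m_0+m$ implies $g'=g$ a.e. up to order $m$.*

If the cross PCFs are not all equal, then $m_0=2$, and groups of at most four points determine all of them. To pass from type probabilities to a single realization, we use the following conditions.

- **B1** $z$ is bounded, and the smallest eigenvalue of $n^{-1}\int_{W_n}zz^{\mathsf T}\lambda_0$ has a positive lower limit.
- **B2** For every $m$, $\sup_nn^{-1}\int_{W_n}\lambda_0^m<\infty$, and for a.e. $(v_2,\dots,v_m)$,
$$
\liminf_{n}\frac1n\int_{W_n}\lambda_0(u)\lambda_0(u+v_2)\cdots\lambda_0(u+v_m)\,du>0 .
$$

B2 holds for every measurable function lying between two positive constants. It also allows backgrounds that are unbounded or that vanish on a large fraction of space.

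**Theorem 2.** *(i) There is a map $\Theta$ on point patterns in $\mathbb R^d$, depending only on $z$, with the following property. Whenever (2.2) and B1–B2 hold and $g\in\mathcal G$ is not randomly labelled, $\Theta(X)=g$ almost surely.*

*(ii) Let $z\equiv1$. Let $g\in\mathcal G$, $g\not\equiv1$, belong to a Cox process whose types are all driven by one stationary ergodic field. Then no map almost surely returns $g$ for this process and also returns $1$ for every Poisson process satisfying (2.2) and B1–B2.*

Part (ii) is Bartlett's ambiguity. Part (i) shows that, within $\mathcal G$, any dependence of $g$ on the types removes it. Proposition 2 is proved in Appendix A, and Theorems 1 and 2 in Appendix B.

### 4.2 Rates of convergence

Let $\alpha\ge1/2$ and $\alpha'=\min(\alpha,1)$. A function is $C^\alpha$ if its $q$th derivative is Hölder of order $\alpha-q$.

- **R1** $0<\lambda_-\le\lambda_0\le\lambda_+<\infty$, $z$ is bounded, and the smallest eigenvalue of $n^{-1}\int_{W_n}zz^{\mathsf T}$ has a positive lower limit.
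- **R2** The PCFs are isotropic with range $R\le\bar R$, $g$ is bounded up to order eight, and (3.1) holds. The parts of $X$ in sets more than $R$ apart are independent.
- **R3** On $[2\delta,\infty)$, each $g_{ij}$ is Hölder of order $\alpha'$, each $g_{ii}$ is bounded away from zero, and no $c_{ij}$ changes sign.
- **R4** $g_{ij}(s)\neq g_{kl}(s)$ for some types and some $s>2\delta$.

R2 and the sign condition in R3 hold for all members of Families P and D with isotropic PCFs of finite range. R4 holds for small $\delta$ unless all cross PCFs coincide, and it can be examined with the ratio estimator of Hessellund et al. (2019).

Let $t^*$ be the largest multiple of $\delta$ less than $R$. We measure the strength of a design by
$$
\sigma_{(t,a,b)}=\int_t^{t+\delta}|c_{ab}(\ell)|\,d\ell\int_{2\delta}^{\bar R}\|\mathbf g_a(s)\wedge\mathbf 1\|^2ds,\qquad \sigma=\max_{a,b}\sigma_{(t^*,a,b)} .
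$$

**Theorem 3.** *Under (2.2) and R1–R4, we have $\sigma>0$, and the following hold for all $i,j$.*

*(i) If $2\delta<r\le\bar R$ and all PCFs are $C^\alpha$ in a neighbourhood of $r$, then*
$$
\hat g_{ij}(r)-g_{ij}(r)=O_P\big(n^{-\alpha/(2\alpha+1)}\big).
$$

*(ii) If $\alpha\ge1$ and $2\delta\le r_1<r_2\le\bar R$, then*
$$
\hat K_{ij}(r_1,r_2)-K_{ij}(r_1,r_2)=O_P(n^{-1/2}).
$$

*Both bounds are uniform over all measurable $\lambda_0$ in R1. They are also uniform over any set of models that share the bounds and the neighbourhood in these assumptions and have $\sigma$ bounded away from zero.*

The proof is given in Appendix C.

### 4.3 Lower bounds

Take $z\equiv1$, $\gamma_i=0$ and $r\in(2\delta,\bar R)$. We say that a family of models has *error at least $\epsilon_n$* if, for some $c_0>0$,
$$
\liminf_n\ \inf_{\hat g}\ \sup\ \mathrm P\big(|\hat g-g_{11}(r)|\ge c_0\epsilon_n\big)>0 .
$$
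The infimum is over all estimators based on $X\cap W_n$, and the supremum is over the family.

**Theorem 4.** *(i) There is a subfamily of Family P, with $\lambda_0\equiv1$, on which Theorem 3(i) holds uniformly and which has error at least $n^{-\alpha/(2\alpha+1)}$.*

*(ii) If $\lambda_0$ ranges over the measurable functions with values in $[1/2,2]$, each of the following families has error at least $1/\log n$.*

- *(a) The randomly labelled Neyman–Scott processes with random intensities $\lambda_0(u)\nu^{-1}\sum_{y\in\Phi}k(u-y)$ and $\nu\in[1,\infty]$. Here $k$ is a fixed smooth, radial, compactly supported density with $k*k>0$ at lag $r$, and $\nu=\infty$ denotes the Poisson process.*
- *(b) The log Gaussian Cox processes with random intensities $\lambda_0\exp(\theta Y+U_i-\theta^2/2-1/2)$ and $\theta\in[0,1]$. Here $Y,U_1,\dots,U_p$ are independent centred Gaussian fields with covariance $e^{-\|u-v\|}$.*

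*(iii) For every $m\ge2$, there are two members of Family P with polynomially decaying correlations that satisfy (2.3) up to order $m$ but have different cross PCFs. In each of them $g_{11}\ne g_{12}$.*

By (i), the unknown background costs nothing in rate. Family (b) is a submodel of the simulation model of Hessellund et al. (2019), and its PCF ratios are non-trivial. A parametric model is therefore neither necessary nor sufficient for a polynomial rate. Part (iii) shows that L2 cannot be dropped from the finite-order statement in Theorem 1. The proof is given in Appendix D.

## 5 Concluding remarks

A common background multiplies the joint intensities. So does a common log Gaussian factor, which is why the two are confounded. A long link in a cluster or determinantal process instead adds a term, as in (4.1). If the joint intensities depend on the types, conditional type probabilities can distinguish addition from multiplication.

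The results have limits. Theorem 3 requires finite range and does not cover lags tending to zero. Its constants grow when the correlation near the range is weak or the PCF ratios are close to one. For Gaussian tails we prove identification but no rate. We have not derived limit distributions or studied finite-sample performance. It remains open whether the type probabilities of all orders together identify cluster processes with exponential or heavier tails.

# Appendix

Throughout, $C$ denotes a finite constant that may change from line to line.

## A Proof of Proposition 2

For $0<x\le y$ we have $\log(3+1/x)\le\log(3+1/y)\{1+\log(y/x)\}$. Consequently, for each $k$,
$$
\omega_k(x)\le C_k\,\omega_k(y),\qquad0\le x\le y. \tag{A.1}
$$

**Family P.** Since $c\ge0$, we have $g\ge1$. Integrability of $c$ follows from (2.4). This gives L1.

For L3, expand $g(A\cup(B+v))$ by (2.1). Call a block *crossing* if it meets both $A$ and $B+v$. The partitions without a crossing block sum to $g(A)g(B)$. Those whose only crossing block is the pair of roots sum to $c_{ab}(v)g(A^\circ)g(B^\circ)$.

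Every other partition has a crossing block $E$ that contains a non-root point. If $v^{(1)}>t$, the width of $E$ in the first coordinate exceeds $t+\delta$. Bound the factors from the other blocks by constants. Choose one point of $E$ on each side, taking the root whenever it belongs to $E$, and fix their positions within $A$ and $B$. Then $v$ and the other locations of $E$ parametrize $E$ modulo translations, with unit Jacobian. All remaining variables range over bounded sets.

By (2.4), the integral in L3 is therefore at most $C\,\mathrm E[|Z|^{2m}1_\Omega]$, where $\Omega$ is the event that $Z$ has width greater than $t+\delta$. Applying (2.4) to pairs gives $P:=\mathrm P(\Omega)\le CT(t+\delta)$. If $P=0$ there is nothing more to prove. Otherwise, split according to whether $|Z|\le K\log(3+1/P)$, with $K$ large. The exponential moment gives
$$
\mathrm E[|Z|^{2m}1_\Omega]\le CP\log^{2m}(3+1/P)=C\sqrt P\,\omega_{2m}(P).
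$$
Now L3 follows from (A.1) and $T(t+\delta)\le T(t)$.

**Family D.** Since $|\Gamma_{ij}|\le1$, $g$ is bounded. The cumulant $c$ is the part of (2.5) that comes from cyclic permutations. It is integrable, as one sees by bounding one factor of each cycle by $1$.

In the permanental case, $g>0$ because the random intensities are almost surely positive at each location. In the determinantal case, $g(A)$ is the Gram determinant of vectors $\phi(u_k,i_k)$ in a Hilbert space. For fixed $i$, the vectors $\phi(u,i)$, $u\in\mathbb R^d$, are linearly independent. Indeed, $\Gamma_{ii}$ has a spectral density, and a non-zero trigonometric polynomial vanishes only on a null set. So only finitely many values of $u_m$ put $\phi(u_m,i_m)$ in the span of the preceding vectors. By induction, $g>0$ a.e. This gives L1.

For L3, note that a permutation takes equally many steps from $A$ to $B+v$ as it takes back. Permutations with no crossing step give the first term of (4.1). Those whose crossing steps all join the two roots must transpose the roots, and they give the second term.

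Every other permutation has two crossing steps, one of which involves a non-root point. Their lengths in the first coordinate exceed $t$ and $t+\delta$. Bound the other factors by constants and apply the Cauchy–Schwarz inequality in $v$. Since $|c_{ij}|=|\vartheta||\Gamma_{ij}|^2$, this gives the bound $C\sqrt{T(t)T(t+\delta)}$. □

## B Proofs regarding identification

### B.1 Proof of Theorem 1

Primes refer to $g'$. "Left" and "right" refer to the first coordinate. Note that $\varphi$ is translation invariant, and that it equals one on configurations with at most one point.

*Step 1: a configuration that is sensitive to types.* At order $m_0\ge2$, changing the type of a single point changes $g$ on a set of locations of positive measure. For almost all locations, this point is not both the leftmost and the rightmost point.

The class $\mathcal G$ is invariant under $u\mapsto-u$. Indeed, $c_{ij}(-v)=c_{ji}(v)$, and the reflection exchanges the roles of $A$ and $B$ in (4.1). We may therefore assume that, on a set of positive measure, the point in question is not the rightmost one.

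Take the rightmost point as root, and define $Q(A)=g(A)/g(A^\circ)$ for rooted configurations. By minimality of $m_0$, $g(A^\circ)$ is type-free when $|A|=m_0$. So there is a set $\mathcal S$ of rooted location sets, of positive measure, each of which carries two typings $A_1,A_2$ such that
$$
A_1\text{ and }A_2\text{ have the same root type},\qquad Q(A_1)\ne Q(A_2). \tag{B.1}
$$

*Step 2: links with negligible remainder.* Let $T_*=T+T'$. Suppose that $T_*(0)=0$. Then L3, with $t=0$ and $B$ a singleton, shows that deleting the rightmost point leaves $g$ unchanged a.e. This gives $g\equiv1$, which is excluded. Hence $T_*(0)>0$.

We claim that, for all $\delta,C>0$,
$$
\inf_{t\ge0:\ T_*(t)>0}\ \sqrt{T_*(t+\delta)/T_*(t)}\ \log^C\{3+1/T_*(t)\}=0. \tag{B.2}
$$
If not, the numbers $y_k=\log\{3+1/T_*(k\delta)\}$ are finite and non-decreasing, and they satisfy $y_{k+1}-y_k\le C'+2C\log y_k$. Then $y_k\le y_0+k(C'+2C\log y_k)$, so $y_k=O(k\log k)$. This contradicts L2.

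Put $\zeta(v)=\sum_{a,b}\{|c_{ab}(v)|+|c'_{ab}(v)|\}$. For $n\ge2$, let $e_n(v)$ be the integral of $|\varepsilon|+|\varepsilon'|$ over $\mathcal A^-_{n,1/n}\times\mathcal A^+_{n,1/n}$. By L3, (A.1) and (B.2), there is a $t\ge0$ with
$$
\int_{v^{(1)}>t}e_n(v)\,dv<2^{-n}\,T_*(t)=2^{-n}\int_{v^{(1)}>t}\zeta(v)\,dv .
$$
Thus $e_n<2^{-n}\zeta$ on a set of positive measure. By Fubini's theorem we can choose $v_n$ in this set so that (2.3) holds at $A\cup(B+v_n)$ for a.e. $(A,B)$, at all orders where it is assumed.

The numbers $\zeta_n=\zeta(v_n)$ are positive and bounded. The domains of integration increase with $n$, and $\sum_n2^{-n}<\infty$. Therefore
$$
|\varepsilon(A,B,v_n)|+|\varepsilon'(A,B,v_n)|=o(\zeta_n) \tag{B.3}
$$
for a.e. pair $(A,B)$ in which $A$ is rooted at its rightmost point and $B$ at its leftmost point.

*Step 3: the multiplier is trivial.* Fix locations for $A$ in $\mathcal S$, and at most $m$ locations for $B$, outside the exceptional null sets. Since a singleton $B$ is an atom of the measure, we may assume that the same $A$ is also non-exceptional for it. Define the positive type-free quantities
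$$
\kappa_A=\frac{\varphi(A^\circ)}{\varphi(A)},\qquad \kappa_B=\frac{\varphi(B^\circ)}{\varphi(B)},\qquad H_n=\frac{\varphi(A\cup(B+v_n))}{\varphi(A)\varphi(B)} .
$$
Insert (4.1) on both sides of (2.3) at $A\cup(B+v_n)$, and divide by $\varphi(A)\varphi(B)g(A^\circ)g(B^\circ)$. By (B.3), for every typing,
$$
Q(A)Q(B)+\kappa_A\kappa_B\,c'_{ab}(v_n)+o(\zeta_n)=H_n\{Q(A)Q(B)+c_{ab}(v_n)+o(\zeta_n)\}. \tag{B.4}
$$

Subtract the two instances of (B.4) given by (B.1), keeping the types of $B$ fixed. The link terms cancel. With $\Delta=\{Q(A_1)-Q(A_2)\}Q(B)\ne0$, we get
$$
\Delta+o(\zeta_n)=H_n\{\Delta+o(\zeta_n)\}.
$$
Since $\zeta_n$ is bounded, $H_n=1+o(\zeta_n)$. Because $H_n$ is type-free, we may insert this into (B.4) for every typing. This gives
$$
c_{ab}(v_n)=\kappa_A\kappa_B\,c'_{ab}(v_n)+o(\zeta_n)\qquad\text{for all }a,b. \tag{B.5}
$$

For a singleton $B$ we have $\kappa_B=1$, so also $c_{ab}(v_n)=\kappa_Ac'_{ab}(v_n)+o(\zeta_n)$. This has two consequences. First,
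$$
\zeta_n=(1+\kappa_A)\sum_{a,b}|c'_{ab}(v_n)|+o(\zeta_n).
$$
Second, by comparison with (B.5),
$$
(\kappa_B-1)\sum_{a,b}|c'_{ab}(v_n)|=o(\zeta_n).
$$
Together these force $\kappa_B=1$. Deleting the leftmost point therefore leaves $\varphi$ unchanged a.e., up to order $m$. By induction, $\varphi=1$ a.e. up to order $m$. Only orders up to $m_0+m$ were used. □

### B.2 Two lemmas

**Lemma 1.** *Assume (2.2), L1, B1 and B2. Let $F$ be a bounded function of $m$ typed points that vanishes when their diameter exceeds $L$. Then the sum of $F$ over the $m$-tuples of distinct points of $X\cap W_n$ has variance $O(n)$.*

*Proof.* Expand the variance by Campbell's formula. Pairs of tuples that share a point give integrals over configurations of diameter at most $2L$, with bounded $g$. Disjoint tuples $A,B$ give the factor $g(A\cup B)-g(A)g(B)$. By (2.1), this is bounded in modulus by $C\sum_E|c(E)|$, where $E$ runs over the crossing blocks. Every point outside $E$ lies within distance $L$ of a point of $E$.

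Each term is thus bounded by
$$
C\int_{W_n^N}\chi(u_1,\dots,u_N)\prod_k\lambda_0(u_k)\,du,\qquad N\le2m,
$$
where $\chi\ge0$ is translation invariant and integrable with any one location fixed. Now use $\prod_k\lambda_0(u_k)\le\sum_k\lambda_0(u_k)^N$ and B2. □

**Lemma 2.** *Let $z$ be bounded, and let $e$ be the multinomial score at the true $\beta$. Suppose that the smallest eigenvalue of $\sum_i\sum_{u\in X_i\cap W_n}z(u)z(u)^{\mathsf T}$ is at least $c_1n$. Then there is a $c_2>0$ such that $\|\hat\beta-\beta\|\le\|e\|/(c_2n)$ whenever the right side is less than one.*

*Proof.* The negative Hessian of the log composite likelihood is $\sum_u\{\mathrm{diag}(\mathrm p)-\mathrm p\mathrm p^{\mathsf T}\}\otimes zz^{\mathsf T}$, with $\mathrm p=(\mathrm p_1,\dots,\mathrm p_{p-1})$. The first factor is uniformly positive definite within unit distance of $\beta$. So at distance $x\le1$ from $\beta$, the log composite likelihood exceeds its value at $\beta$ by at most $\|e\|x-c_2nx^2$. The claim follows by concavity. □

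By Campbell's formula, the score $e$ is a mean-zero sum of a bounded function over the points.

### B.3 Proof of Theorem 2

(i) Let $n$ run through the powers of two. By Chebyshev's inequality and the Borel–Cantelli lemma, each sum in Lemma 1 differs from its mean by $o(n)$ almost surely. Lemma 2 and B1 then give $\hat\beta\to\beta$ almost surely.

For $\mathbf i=(i_1,\dots,i_m)$, define the observable measure
$$
\mu_{n,\mathbf i}=\frac1n\sum^{\neq}_{u_k\in X_{i_k}\cap W_n}\frac{\delta_{(u_2-u_1,\dots,u_m-u_1)}}{\prod_k\mathrm p_{i_k}(u_k;\hat\beta)} .
$$
Replacing $\hat\beta$ by $\beta$ multiplies all atoms by $1+o(1)$, uniformly. After this replacement, the mean measure has density $M_n(v)g(v,\mathbf i)$, where $v_1=0$ and
$$
M_n(v)=\frac1n\int\prod_{k=1}^m(\lambda^{\rm pl}1_{W_n})(u+v_k)\,du .
$$

By Hölder's inequality and B2, the $M_n$ are uniformly bounded. For fixed $v$, the set of $u\in W_n$ with some $u+v_k\notin W_n$ has volume $o(n)$. By the Cauchy–Schwarz inequality and the moment bounds, it contributes $o(1)$ to the second average in B2. Hence $\liminf M_n>0$ a.e. Every subsequence of $(M_n)$ therefore has a further subsequence that converges weak-$*$ in $L^\infty$, and by Fatou's lemma its limit $M$ is positive a.e.

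Apply the almost sure convergence above to a countable dense set of continuous, compactly supported test functions. Almost surely, for each $m$, the vector $(\mu_{n,\mathbf i})_{\mathbf i}$ has vague limit points, and every limit point has densities $(Mg(\cdot,\mathbf i))_{\mathbf i}$ with a common $M>0$. So $X$ determines all ratios $g(\cdot,\mathbf i)/g(\cdot,\mathbf i')$.

Define $\Theta(X)$ as the member of $\mathcal G$ with these ratios when there is exactly one, and as $1$ otherwise. By Theorem 1, $\Theta(X)=g$ almost surely.

(ii) Let $\xi$ be the driving field, normalized to have mean one. Its product moments are given by $g$, so they are bounded and a.e. positive. Bounded product moments give finite marginal moments, by local averaging and Fatou's lemma. By the ergodic theorem and Fubini's theorem, almost every realization of $\xi$ satisfies B1–B2 as a background.

Given $\xi$, the process is Poisson with this background. Any event of probability one for the Cox process thus has probability one for some Poisson process satisfying (2.2) and B1–B2. □

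## C Proof of Theorem 3

### C.1 Means and variances

**Lemma 3.** *Assume R1–R2. Let $F$ be a bounded, compactly supported function of $m\le4$ typed points that vanishes when their diameter exceeds a fixed $L$. Then*
$$
\mathrm{Var}\sum\nolimits^{\ne}F\le C\sum_{\rm types}\int F^2 .
$$

*Proof.* Split the sum according to the unit lattice cube $\Box$ that contains the first point. Each part is uncorrelated with all but a bounded number of the others.

Let $N_\Box$ count the points within distance $L$ of $\Box$. By the Cauchy–Schwarz inequality, the square of a part is at most $N_\Box^m\sum^{\ne}F^21_\Box$. Expand $N_\Box^m$ and apply Campbell's formula up to order $2m$. The expectation is then at most $C\sum_{\rm types}\int F^21_\Box$. Summing over the cubes gives the claim. □

Lemmas 2 and 3 give $\hat\beta-\beta=O_P(n^{-1/2})$. Below, symbols without hats denote the statistics computed with the true $\beta$.

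**Lemma 4.** *Assume R1–R3, and let $\tau=(t,a,b)$ with $t\ge t^*$. There is a deterministic function $w_n$ of constant sign, with*
$$
C^{-1}\sigma_\tau-o(1)\le|w_n|\le C\sigma_\tau+o(1),
$$
*such that*
$$
\Big|\mathrm EN_\tau(f)-\int fg_{bb}w_n\Big|+\Big|\mathrm ED_\tau(f)-\int fw_n\Big|\le Cn^{-\alpha'/2}\|f\|_1, \tag{C.1}
$$
$$
\mathrm{Var}\,N_\tau(f)+\mathrm{Var}\,D_\tau(f)\le C\|f\|_2^2/n, \tag{C.2}
$$
$$
|\hat N_\tau(f)-N_\tau(f)|+|\hat D_\tau(f)-D_\tau(f)|\le\eta_nU(f). \tag{C.3}
$$
*Here $\eta_n=O_P(n^{-1/2})$ does not depend on $f$, and $\mathrm EU(f)^2\le C(\|f\|_1^2+\|f\|_2^2/n)$.*

*The same three bounds hold for $(F_{ij},F_{bb})$ in place of $(N_\tau,D_\tau)$, with $g_{ij}/g_{bb}$ in place of $g_{bb}$ and a weight $w_n'$ lying between two positive constants.*

*Proof.* In the first two parts, the $S_m$ are computed with the true $\beta$.

*Means.* Project a straight chain onto the direction of $x_2-x_1$. The outer steps are longer than $2\delta$ and the middle step is longer than $t$. So all non-consecutive distances exceed $t+\delta\ge R$, and (3.1) applies.

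The weight $1/\mathrm p_k(x_0;\beta)$ turns $\lambda_k(x_0)$ into $\lambda^{\rm pl}(x_0)$. In polar coordinates, Campbell's formula gives
$$
\mathrm ES_4=\frac1{|I||J|}\int_I\int_J\int f(r)\,m_4(s,\ell,r)\{g_{bb}(r)\mathbf g_a(s)+c_{ab}(\ell)\mathbf 1\}\,dr\,d\ell\,ds .
$$
For large $n$, the scalar function $m_4$ lies between two positive constants. Analogous formulas hold for $\mathrm ES_2$ and $\mathrm ES_3$, with scalar functions $m_2$ and $m_3$.

Replace $s$ and $\ell$ in $\mathbf g_a$ and $c_{ab}$ by the right endpoints $s_I$ and $\ell_J$. By R3 this costs $O(n^{-\alpha'/2})$, multiplied by $\|f\|_1$ in the case of $S_4$. No regularity of $m_2,m_3,m_4$ is used.

The chains counted in different slabs lie in regions more than $R$ apart. Hence the arrays $S_2,S_3,S_4$ are independent. By multilinearity and (3.3), (C.1) holds with
$$
w_n(r)=\sum_{I,J}|I||J|\,\bar m_2\,\bar m_3\,\bar m_4(r)\,c_{ab}(\ell_J)\,\|\mathbf g_a(s_I)\wedge\mathbf 1\|^2,
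$$
where bars denote averages over the bins. All terms have the same sign. So $|w_n|$ is within constant factors of a Riemann sum for $\sigma_\tau$.

*Variances.* Fix one component of each $S_m$, and regard it as a step function of $(s,\ell)$. For a deterministic step function $\phi$ on the same bins, Lemma 3 gives
$$
\mathrm{Var}\int\phi S_2+\mathrm{Var}\int\phi S_3\le\frac{C\|\phi\|_2^2}n,\qquad \mathrm{Var}\int\phi S_4\le\frac{C\|\phi\|_2^2\|f\|_2^2}n. \tag{C.4}
$$
Take $\phi$ supported on one bin. Since $n|I||J|$ is bounded below, $\mathrm ES_2^2+\mathrm ES_3^2\le C$ in every bin.

Both $N_\tau(f)$ and $D_\tau(f)$ are fixed linear combinations of terms $Y(f)=\int S_2S_3S_4$. For such a term,
$$
Y-\mathrm EY=\int S_2S_3(S_4-\mathrm ES_4)+\int S_2(S_3-\mathrm ES_3)\,\mathrm ES_4+\int(S_2-\mathrm ES_2)\,\mathrm ES_3\,\mathrm ES_4 .
$$
In each integral, condition on the two arrays that are not centred and apply (C.4). The multiplier $\phi$ satisfies $\mathrm E\|\phi\|_2^2\le C$ in the first integral. In the other two it satisfies $\mathrm E\|\phi\|_2^2\le C\|f\|_1^2\le C\|f\|_2^2$. This proves (C.2).

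*Estimation of $\beta$.* Since $z$ is bounded,
$$
\sup_{k,u}|\mathrm p_k(u;\beta)/\mathrm p_k(u;\hat\beta)-1|=O_P(n^{-1/2}).
$$
Hence each $Y(f)$ changes by at most $\eta_nY(|f|)$ when $\hat\beta$ replaces $\beta$. This gives (C.3), with $U(f)$ a constant multiple of the sum of the terms $Y(|f|)$.

Finally, $\mathrm EF_{ij}(f)=\int fg_{ij}m$, where $m$ does not depend on $i,j$ and lies between two positive constants. Take $w_n'=g_{bb}m$. The remaining two bounds follow from Lemma 3 and the preceding paragraph. □

### C.2 The selected design

By R4, $R>2\delta$, so $t^*\ge2\delta$. Call a type $a$ *informative* if $g_{ka}(s)$ depends on $k$ for some $s>2\delta$. By R4 and the symmetry $g_{ij}=g_{ji}$, some type $a'$ is informative.

By the definition of $R$, there are types $a,b$ and a lag $\ell\in(t^*,t^*+\delta]$ with $c_{ab}(\ell)\neq0$. If $a$ is informative, continuity gives $\sigma_{(t^*,a,b)}>0$. Otherwise $c_{a'a}(\ell)=c_{ba}(\ell)\ne0$, and so $\sigma_{(t^*,a',a)}>0$. Thus $\sigma>0$.

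Let $f_0=1_{(2\delta,3\delta]}$. For $t>t^*$ we have $w_n=0$, so Lemma 4 gives $\hat D_\tau(f_0)=O_P(n^{-1/4})$. For $t=t^*$ it gives
$$
C^{-1}\sigma_\tau-o_P(1)\le|\hat D_\tau(f_0)|\le C\sigma_\tau+o_P(1).
$$
With probability tending to one, therefore, $\hat t=t^*$ and $\sigma_{\hat\tau}\ge\sigma/(2C^2)$. There are finitely many designs, so it suffices to treat a fixed design with these two properties. For such a design and large $n$, $|w_n|$ lies between two positive constants.

### C.3 Proof of (i)

We have $\|\psi_k\|_1\le2$ and $\|\psi_k\|_2^2\le2/h$. Moreover $(nh)^{-1/2}=h^\alpha$, and $n^{-\alpha'/2}\le h^\alpha$ because $\alpha\ge1/2$. Lemma 4 gives
$$
\hat D_\tau(\psi_k)=\int\psi_kw_n+O_P(h^\alpha),\qquad \hat N_\tau(\psi_k)=\int\psi_kg_{bb}w_n+O_P(h^\alpha).
$$
Up to sign, the matrix $[\int\psi_{k+l}w_n]$ dominates a positive multiple of $[\int_{-1}^1x^{k+l}dx]$. So the matrix in (3.4) is invertible with probability tending to one, and its inverse is $O_P(1)$.

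By Taylor's theorem, the coefficients $\theta_l=g_{bb}^{(l)}(r)h^l/l!$ solve (3.4) up to an error $O_P(h^\alpha)$. Therefore
$$
\mathrm{LP}(\hat N_\tau,\hat D_\tau)=g_{bb}(r)+O_P(h^\alpha).
$$
In the same way, $\mathrm{LP}(\hat F_{ij},\hat F_{bb})=g_{ij}(r)/g_{bb}(r)+O_P(h^\alpha)$. Multiplying the two proves (i).

### C.4 Proof of (ii)

Let $r_H$ be the right endpoint of $H$, and let $\bar w,\bar w'$ be the averages of $w_n,w'_n$ over $H$. Put
$$
y_H^0=\big(g_{bb}\bar w,\ \bar w,\ (g_{ij}/g_{bb})\bar w',\ \bar w'\big),
$$
with the PCFs evaluated at $r_H$. Then $\Psi(y_H^0)=g_{ij}(r_H)$. Since the PCFs are Lipschitz,
$$
\sum_H\mathrm{vol}_H\Psi(y^0_H)=K_{ij}(r_1,r_2)+O(n^{-1/2}).
$$

The points $y_H^0$ lie in a fixed compact set, in a neighbourhood of which $\Psi$ is smooth. Since $\Psi$ is also bounded, for all $y$,
$$
|\Psi(y)-\Psi(y_H^0)-\nabla\Psi(y_H^0)^{\mathsf T}(y-y_H^0)|\le C\|y-y_H^0\|^2 .
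$$
By (C.1) and (C.2), $\mathrm Ey_H=y_H^0+O(n^{-1/2})$ and $\mathrm E\|y_H-y_H^0\|^2=O(n^{-1/2})$. The weighted sum of the quadratic terms is therefore $O_P(n^{-1/2})$.

The weighted sum of the linear terms has mean $O(n^{-1/2})$. Its random part is
$$
N_\tau(f_1)+D_\tau(f_2)+F_{ij}(f_3)+F_{bb}(f_4),
$$
where $f_1,\dots,f_4$ are deterministic and uniformly bounded, because $\mathrm{vol}_H\le C|H|$. By (C.2), its variance is $O(1/n)$.

Finally, (C.3) gives $\|\hat y_H-y_H\|\le\eta_nU_H$ with $\mathrm EU_H^2\le C$. So the same orders hold with $\hat y_H$ in place of $y_H$. This proves (ii).

The constants in this appendix depend on $\lambda_0$ only through $\lambda_\pm$. They depend on $g$ only through the assumed bounds and a lower bound for $\sigma$. This gives the stated uniformity. □

## D Proof of Theorem 4

**(i)** Let $f\ge0$ be supported in $[0,\bar R]$, with $\int f(\|v\|)\,dv\le1/2$. Let $X_1$ consist of two independent parts. The first is made of pairs $\{u,u+v\}$, where $(u,v)$ runs over a Poisson process of intensity $f(\|v\|)/2$. The second is a Poisson process of singletons, of intensity $1-\int f(\|v\|)\,dv$. Let the other types be independent unit Poisson processes. Then all intensities equal one, $c_{11}=f$, and all other $c_{ij}$ vanish.

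Take a smooth $f_0$ with $f_0(r)>0$ and integral at most $1/4$. Put
$$
f_n=f_0+\epsilon h^\alpha\phi\{(\cdot-r)/h\},
$$
where $\phi\ge0$ is a smooth, compactly supported function with $\phi(0)=1$. For large $n$ these models have the same range, and they satisfy the assumptions of Theorem 3(i) uniformly.

The observation is a function of the singletons in $W_n$ and of the pairs with $u$ within distance $\bar R$ of $W_n$. The Kullback–Leibler divergence between Poisson processes with intensities $\mu'$ and $\mu$ is at most $\int(\mu'-\mu)^2/\mu$. The divergence between the two models is therefore at most $C\epsilon^2nh^{2\alpha+1}=C\epsilon^2$.

For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/2$. The two values of $g_{11}(r)$ differ by $\epsilon h^\alpha$. Hence every estimator errs by at least $\epsilon h^\alpha/2$ with probability at least $1/4$ under one of the two models.

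**(ii)** In case (a), let $\xi(u)=\nu^{-1}\sum_{y\in\Phi}k(u-y)$ with $\nu=K\log n$. Choose a cubic grid so fine that the upper and lower Riemann sums of every translate of $k$ lie in $[3/4,5/4]$. Only $O(n)$ grid cubes affect $W_n$. For large $K$, Chernoff's bound shows that, with probability tending to one, all their parent counts lie between $3/4$ and $5/4$ times the mean.

In case (b), let $\xi=\exp(\theta Y-\theta^2/2)$ with $\theta^2=\epsilon/\log n$ and $\epsilon$ small. The Borell–TIS inequality on unit cubes and a union bound give $\sup_{W_n}|Y|\le C\sqrt{\log n}$ with probability tending to one.

In both cases, $1/2\le\xi\le2$ on $W_n$ with probability tending to one. Let model 1 have the parameter just chosen and $\lambda_0\equiv1$. Let model 0 have $\nu=\infty$ in case (a) and $\theta=0$ in case (b). The ratio of their values of $g_{11}(r)$ is $1+(k*k)(r)/\nu$ or $\exp(\theta^2e^{-r})$, respectively. So these values differ by at least $2c_0/\log n$, for some $c_0>0$.

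Given $\xi$, model 1 is model 0 with background $\xi$. Suppose that an estimator is within $c_0/\log n$ of the value in model 0 with probability at least $1/2$, for every allowed background. Then under model 1 it errs by at least $c_0/\log n$ with probability at least $1/2-o(1)$. This proves (ii).

**(iii)** Let $w(v)=(1+\|v\|)^{-d-1}$. For $|A|\le m$, put
$$
g(A)=\prod_{k<l}\big\{1+(1+1[i_k=i_l])\,w(u_k-u_l)\big\},\qquad g'(A)=g(A)\prod_{k<l}\{1+w(u_k-u_l)\}.
$$
These functions satisfy (2.3) up to order $m$ and have the stated PCF properties. It remains to realize each of them, up to order $m$, by a member of Family P.

In either case, $c(A)$ is the sum over connected graphs on $A$ of the products of the $c_{ij}$ along the edges. It is therefore within constant factors of
$$
\mathcal T(A)=\sum_{\text{trees on }A}\ \prod_{\text{edges }\{u,u'\}}w(u-u').
$$
In a tree on $A\cup\{y\}$, reattach the other neighbours of $y$ to the neighbour nearest to $y$. This at most doubles the lengths of these edges, and it makes $y$ a leaf. Since $w$ is integrable, $\int\mathcal T(A\cup\{y\})\,dy\le C\,\mathcal T(A)$.

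Hence, for small $\rho>0$ and $1\le|A|\le m$,
$$
j(A)=\sum_{k=0}^{m-|A|}\frac{(-1)^k}{k!}\rho^{|A|+k}\int c(A\cup\{y_1,\dots,y_k\})\,dy_1\cdots dy_k\ \ge0 .
$$
Here the integrals include sums over types, and the term $k=0$ dominates the others. The function $j$ is bounded, translation invariant, and integrable with one location fixed.

Take a Poisson process of clusters with intensity $j(A)\,dA/|A|!$, for $1\le|A|\le m$. Its union belongs to Family P. By inclusion–exclusion, its factorial cumulant densities are
$$
\sum_k\frac1{k!}\int j(A\cup\{y_1,\dots,y_k\})\,dy_1\cdots dy_k=\rho^{|A|}c(A),\qquad|A|\le m.
$$
It therefore has the required normalized joint intensities up to order $m$. □
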